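# Win Beyond Weight Decay: A Norm Constraint Costs $\kappa^{3/5}$, and Win2 Restores Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Win (Zhou et al., 2024) combines a conservative and an aggressive proximal step, and places weight decay inside both. This work asks *"can any other convex regularizer be integrated in the same way without losing acceleration?"* We answer this for the SGD version of Win with any number of steps, on smooth strongly convex losses with condition number $\kappa$. For two-step Win with stepsize ratio $\gamma$ and optimally tuned constant stepsize and momentum, the worst-case number of iterations per digit is $\Theta(\kappa)$ if $\gamma<2$, $\Theta(\kappa^{3/5})$ if $\gamma=2$, and $\Theta(\sqrt\kappa)$ if $\gamma>2$. The critical ratio is exactly Win's default. At this ratio weight decay allows $O(\sqrt\kappa)$, yet a Euclidean norm constraint on two of three coordinates already forces $\kappa^{3/5}$. In contrast, default Win2 attains $O(\sqrt\kappa)$ for every convex regularizer, and is optimal up to logarithms under gradient noise.

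**Keywords:** Nesterov acceleration, composite optimization, weight decay, gradient momentum, lower bounds

## 1. Introduction

Regularized training problems have the form

$$\min_{x\in\mathbb R^d} f(x)+R(x),\tag{1}$$

with a smooth loss $f$ and a regularizer $R$. Zhou et al. (2024) handle weight decay, $R=\frac\lambda2|x|^2$, by solving a short chain of proximal subproblems per iteration. The subproblems share one moving average of gradients, each contains $R$, and their stepsizes increase. The default stepsizes are $(\eta,2\eta)$ for Win and $(\eta,2\eta,8\eta)$ for Win2. They prove the same nonconvex complexity for both methods, and observe that Win2 trains faster.

Nothing in these subproblems requires $R$ to be quadratic. One could insert an $\ell_1$ penalty, or a norm constraint, which is a common substitute for weight decay (Srivastava et al., 2014). So we ask *"which stepsize ratios give acceleration for every convex regularizer?"* A norm constraint has the same minimizer as a suitable weight decay, so one might expect no difference between the two. For default Win the difference is polynomial.

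**Contributions:** We show that one number $\theta$, computed from the stepsize ratios, decides the answer.

Firstly, for any number of steps, we determine the optimally tuned number of iterations per digit over all convex regularizers. Up to constants it is

$$T=\kappa\,\big(\tfrac12-\theta\big)_+^2+\sqrt{\frac{\kappa}{(\theta-\frac12)_++\kappa^{-1/5}}}\,.\tag{2}$$

Secondly, default Win has $\theta=\frac12$, so $T=\kappa^{3/5}$. The lower bound needs only a norm constraint in dimension three and uses the standard initialization. With weight decay the same method achieves $\sqrt\kappa$.

Finally, default Win2 has $\theta=\frac34$, so it is polynomially faster than default Win in the worst case. Its last proximal iterate also has the optimal stochastic rate up to logarithms.

**Comparison with the unconstrained theory.** For $R=0$, the threshold $\frac12$ is known. It is the half-step barrier of Pasechnyuk-Vilensky and Takáč (2026), and the first term of (2) comes from that mechanism. There, full acceleration is possible on the barrier itself. Our new results are the upper bounds for arbitrary $R$, and a second obstruction, caused by projection, which produces the exponent $3/5$.

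## 2. Related Work

Goujaud et al. (2023) used planar cycles to show that heavy ball does not accelerate, and Hernanz (2026) found its optimal rate constant. Shi et al. (2022) and Fu and Tan (2023) gave sufficient conditions for acceleration in terms of the gradient correction. Pasechnyuk-Vilensky and Takáč (2026) proved that half a step of extrapolation is asymptotically necessary, resolved the layer near this value, and studied linear methods with longer memory. The triple momentum method (Van Scoy et al., 2018) lies asymptotically on the barrier. These works are unconstrained. We follow the cycle strategy of Goujaud et al., but our orbit has to change speed, because the effect we exploit vanishes for uniform rotations.

Accelerated methods for (1) include FISTA (Beck and Teboulle, 2009) and the optimal methods of Upadhyaya et al. (2026). Pethick et al. (2026) obtain acceleration for averaged gradients by also averaging the iterates. These methods are structured differently from Win. A single proximal step on averaged gradients was analyzed for nonconvex losses by Gao et al. (2024). Without momentum and with an infinite aggressive stepsize, two-step Win becomes the method of Popov (1980). Our proofs draw on multiplier arguments (Jury and Lee, 1964; Zames and Falb, 1968; Lessard et al., 2016) and on convex interpolation (Taylor et al., 2017).

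## 3. Regularizer-Integrated Win

Sec. 3.1 states the algorithm and defines $\theta$, and Sec. 3.2 gives its complexity. Throughout, $|\cdot|$ is the Euclidean norm and $\Delta a_k=a_k-a_{k-1}$.

### 3.1 The Algorithm and Its Look-Ahead

Fix $q\ge2$ and ratios $1=\gamma_1<\gamma_2<\dots<\gamma_q$. Put $\xi_s=1/\gamma_s$ and $S_s=\xi_1+\dots+\xi_s$.

**Algorithm 1.** Choose $\eta>0$ and $\beta\in(0,1]$, and set $x^{(s)}_0=x_0$ for all $s$. Write $x_k=x_k^{(1)}$ and $y_k=x_k^{(q)}$. For $k=0,1,\dots$:

1. Compute $g_k=\nabla f(y_k)$ and $m_k=(1-\beta)m_{k-1}+\beta g_k$, with $m_0=g_0$.
2. For $s=1,\dots,q$, compute
$$x^{(s)}_{k+1}=\arg\min_x\Big\{\langle m_k,x\rangle+R(x)+\frac{|x-x_k^{(s)}|^2}{2\gamma_s\eta}+\sum_{i<s}\frac{|x-x^{(i)}_{k+1}|^2}{2\gamma_i\eta}\Big\}.$$

For weight decay and $q=2,3$, these are Win- and Win2-accelerated SGD. For larger $q$ we keep their rule of anchoring at the freshly computed points.

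The optimality conditions say that, for some $p^{(s)}_n\in\eta\,\partial R(x_n^{(s)})$,

$$\eta m_{n-1}+p_n^{(s)}+\xi_s\Delta x_n^{(s)}+\sum_{i<s}\xi_i\big(x_n^{(s)}-x_n^{(i)}\big)=0.\tag{3}$$

Subtracting consecutive conditions gives

$$(S_s+\xi_{s+1}\Delta)x^{(s+1)}+p^{(s+1)}=(S_s+\xi_s\Delta)x^{(s)}+p^{(s)}.\tag{4}$$

Define

$$H_\lambda(\Delta)=\prod_{s<q}\frac{S_s+\lambda+\xi_s\Delta}{S_s+\lambda+\xi_{s+1}\Delta},\qquad \theta=\sum_{s<q}\frac{\xi_s-\xi_{s+1}}{S_s}\in(0,1-\xi_q],\qquad\delta=\tfrac12-\theta .$$

When $R=0$, (4) gives $y=H_0(\Delta)x=x+\theta\Delta x+\cdots$. So the gradient is queried $\theta$ steps ahead of the conservative iterate. For two-step Win, $\theta=1-1/\gamma_2$.

### 3.2 Convergence Analysis

**Assumption 1.** *The loss $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$. The regularizer $R$ is proper, closed and convex.*

Let $x_\star$ solve (1). Positive constants $c,C$ depend only on $q$ and the ratios. In Theorems 1 and 2 they are uniform over compact sets of strictly increasing ratios, so $\theta$ may tend to $\frac12$ as $\kappa$ grows.

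**Arbitrary regularizers.** The first result is proved in Appendix C.1.

**Theorem 1.** *There are $\eta$ and $\beta$, depending only on $\mu$, $L$ and the ratios, such that for all $f,R$ satisfying Assumption 1,*
$$|x_k-x_\star|^2\le C\kappa^4e^{-ck/T}|x_0-x_\star|^2,$$
*where $T$ is given by (2).*

**A norm constraint.** No tuning improves the order of $T$, as we prove in Appendix C.2.

**Theorem 2.** *Let $R$ be the indicator of $\{(a_1,a_2,a_3)\in\mathbb R^3:a_1^2+a_2^2\le1\}$. For all $L\ge2\mu>0$, $\eta>0$ and $\beta\in(0,1]$, there are a feasible $x_0$ and a loss $f$ satisfying Assumption 1 such that*
$$\limsup_k|x_k-x_\star|^{1/k}\ge1-C/T .$$

Here is the intuition for the exponent. Let $\sigma=\eta\beta L$, and consider an orbit along the unit circle with small angular frequency $\omega$. Per step, friction removes energy of order $\beta\omega^2$, and smoothness accounts for a loss of order $\omega^6/\sigma$. A look-ahead deficit adds $\delta\omega^4$. Projecting the aggressive iterate while the orbit speeds up adds a further $\omega^5$. At $\delta=0$ this last term wins near $\omega\asymp\sigma$, unless $\beta\gtrsim\sigma^3$. The flattest direction contracts at rate at most of order $\min\{\sigma/(\kappa\beta),\sqrt{\sigma/\kappa}\}$. The best compromise is $\sigma\asymp\kappa^{-1/5}$ and $\beta\asymp\kappa^{-3/5}$.

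**Weight decay.** The slowdown does not occur for quadratic regularizers, as we prove in Appendix C.3.

**Theorem 3.** *Let $\theta=\frac12$. There are $\eta$ and $\beta$, depending only on $\mu$, $L$ and the ratios, such that under Assumption 1, for every convex quadratic $R$,*
$$|x_k-x_\star|^2\le C_*e^{-ck/\sqrt\kappa}|x_0-x_\star|^2 .$$
*Here $C_*$ may also depend on $\mu$, $L$ and $R$.*

This covers weight decay of any strength on any group of coordinates, including the two coordinates constrained in Theorem 2.

## 4. Win2: Acceleration for Every Regularizer

The default ratios $(1,2)$ of Win give $\theta=\frac12$. The default ratios $(1,2,8)$ of Win2 give $\theta=\frac12+\frac{3/8}{3/2}=\frac34$. Theorems 1 and 2 therefore imply the following.

**Corollary 4.** *Over all convex regularizers, the optimally tuned number of iterations per digit is $\Theta(\kappa^{3/5})$ for default Win and $\Theta(\sqrt\kappa)$ for default Win2. For two-step Win with a fixed ratio $\gamma$, it is $\Theta(\kappa)$ if $1<\gamma<2$ and $\Theta(\sqrt\kappa)$ if $\gamma>2$.*

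By (2), the order $\kappa^{3/5}$ persists throughout the window $|\gamma-2|=O(\kappa^{-1/5})$. Above the threshold we can also allow noise; see Appendix C.4.

**Theorem 5.** *Let $\theta>\frac12$ and let Assumption 1 hold. Suppose that, given the past, $g_k$ has mean $\nabla f(y_k)$ and variance at most $\varsigma^2$. For $0<\varepsilon\le c/\sqrt\kappa$, take $\eta=\varepsilon/\mu$ and $\beta=\varepsilon/(1+\varepsilon)$. Then*
$$\mathbb E|x_k-x_\star|^2\le C\varepsilon^{-6}e^{-c\varepsilon k}\Big(|x_0-x_\star|^2+\frac{\varsigma^2}{\mu^2}\Big)+C\varepsilon\frac{\varsigma^2}{\mu^2}.$$

For a horizon $K$, take $\varepsilon=\min\{c/\sqrt\kappa,\,C\log K/K\}$. Then $\widetilde O(\sqrt\kappa+\varsigma^2/(\mu^2\rho))$ samples give mean squared error $\rho$. Up to logarithms, this is the order of the optimal methods of Ghadimi and Lan (2013). It is reached here by the last proximal iterate, with constant parameters and no growing minibatches.

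## 5. Conclusion

Win's way of integrating weight decay accelerates for every convex regularizer exactly when $\theta>\frac12$. Default Win lies on the boundary, where its complexity is $\kappa^{3/5}$, and default Win2 lies strictly inside. Our results concern constant parameters, a Euclidean metric and strongly convex losses. They make no claim about the adaptive metrics of AdamW and LAMB.

---

Appendix A fixes notation and Appendix B states the auxiliary lemmas. Appendix C proves the theorems, and Appendix D proves the lemmas.

## Appendix A. Notations

This notation is used for the upper bounds. Translate $x_\star$ to $0$. Replace $f$ by $f-f(0)-\langle\nabla f(0),\cdot\rangle$ and $R$ by $R-R(0)+\langle\nabla f(0),\cdot\rangle$. Since $m_k$ is a convex combination of gradients, the iterates do not change. Now $f$ and $R$ are nonnegative and vanish at $0$. Let $d_0$ be the initial distance to $x_\star$. For $\beta<1$, put

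$$\varepsilon=\frac{\beta}{1-\beta},\qquad\sigma=\eta\varepsilon L,\qquad\nu=\eta\varepsilon\mu=\frac\sigma\kappa,\qquad h=\eta\varepsilon f-\frac\nu2|\cdot|^2 .$$

The function $h$ is convex and $\sigma$-smooth, with minimum $h(0)=0$.

Reset $x_n^{(s)}$ and $p_n^{(s)}$ to zero for $n\le0$. This changes (3) and (4) at $n=1$ by residuals of size $O(d_0)$. Let

$$p=p^{(1)},\qquad v=\Delta x,\qquad u=v+p,\qquad Y_n=x^{(q)}_{n-1},\qquad P_n=\nabla h(Y_n).$$

Since $u_n=-\eta m_{n-1}$ for $n\ge2$, the momentum recursion reads

$$(\Delta+\varepsilon)u+P+\nu Y+\zeta=0.\tag{5}$$

Here $\zeta_n=\eta\varepsilon(g_{n-1}-\nabla f(Y_n))$ for $n\ge3$, and (5) defines $\zeta_n$ for $n\le2$. Proximal maps of $R$ are nonexpansive and fix $0$. So, for bounded $\varepsilon$,

$$I:=d_0^2+\sum_{n=1}^2\big(|\zeta_n|^2+|x_n|^2\big)\quad\text{satisfies}\quad\mathbb EI\le C(1+\eta L)^4(d_0^2+\eta^2\varsigma^2).\tag{6}$$

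Fix $\tau\in(0,\frac14]$ and a horizon $K$. Put $w_n=(1+\tau)^n$, $(a,b)=\sum_{n\le K}w_n\langle a_n,b_n\rangle$ and $\|a\|^2=(a,a)$. The delay operator has norm at most $\sqrt{1+\tau}$. We repeatedly use

$$\sum_{n\le K}w_n(\Delta+\tau)A_n=(1+\tau)w_KA_K,\qquad 2\langle\Delta a,a\rangle=\Delta|a|^2+|\Delta a|^2 .\tag{7}$$

Next let $a=1-\theta$ and $\varrho=a/(1+a)<\frac12$, and define

$$z_n=(1+a\Delta)^{-1}x_n=(1-\varrho)\sum_{j\ge0}\varrho^jx_{n-j},\qquad e=Y-z,\qquad t=(\Delta+\tau)z .$$

Then $\|\Delta^jz\|\asymp\|\Delta^jx\|$ for every $j$. Finally, put

$$R_n=\eta R(x_n),\qquad D_{i,j}=R_j-R_i-\langle p_i,x_j-x_i\rangle\ge0,$$

$$\mathcal D_n=\langle\Delta p_n,v_n\rangle=D_{n,n-1}+D_{n-1,n},\qquad\mathcal D=\sum_{n\le K}w_n\mathcal D_n .$$

## Appendix B. Auxiliary Lemmas

### B.1 Lemmas for the Upper Bounds

The first lemma says that the query still looks $\theta$ steps ahead in the presence of $R$.

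**Lemma 6.** $\|e\|^2\le C(\mathcal D+\|\Delta v\|^2+d_0^2)$.

The second extends the inequality $\|\Delta v\|^2\lesssim\|\Delta^2v\|\|v\|$, with $u$ in place of $v$ in the product.

**Lemma 7.** $\|\Delta v\|^2\le C\big(\|\Delta^2u\|\|v\|+\|\Delta^2v\|^2+\mathcal D+\tau\|v\|^2+w_K|v_K|^2\big)$.

**Lemma 8.** *There are $c_1,C_1>0$ such that, if $\sigma\le c_1$, $\varepsilon\ge\sqrt\nu$ and $\tau=c_1\nu/\varepsilon$, then*

$$c\Big[w_K\big(|v_K|^2+\nu|z_K|^2\big)+\varepsilon\|v\|^2+\|\Delta^2v\|^2+\mathcal D\Big]+\frac{\|\Delta P\|^2}{4\sigma}\le(\delta+C_1\sigma)\|\Delta^2z\|^2-(\zeta,t)+Cd_0^2.\tag{8}$$

### B.2 Lemmas for the Lower Bound

Here and in Appendices C.2, D.4 and D.5, $R$ is the indicator of Theorem 2, and we instead write $\sigma=\eta\beta L$ and $\nu=\eta\beta\mu$.

**Lemma 9.** *If $\sigma\ge4$, Algorithm 1 diverges on some admissible quadratic. In every case, some admissible quadratic gives $\limsup_k|x_k-x_\star|^{1/k}\ge1-C\nu/(\beta+\sqrt\nu)$.*

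**Lemma 10.** *There is $c_0>0$ with the following property. Let $\sigma<4$, and suppose that either*

*(a) $\delta\ge-c_0\sigma$ and $\beta+\nu\le c_0\sigma^3$, or*

*(b) $\delta>0$ and $\beta+\nu\le c_0\sigma\delta^2$.*

*Then Algorithm 1 fails to converge for some admissible $f$ and feasible $x_0$.*

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 1

**Proof.** With exact gradients, $\zeta_n=0$ for $n\ge3$. So $|(\zeta,t)|+\|\Delta\zeta\|^2\le CI$. Assume the hypotheses of Lemma 8, and put $\chi=(\delta+C_1\sigma)_+$. We must absorb $\chi\|\Delta^2z\|^2$ into the left side of (8).

Since $\tau\le\varepsilon$, the operator $(\Delta+\varepsilon)^{-1}$ has norm at most $(1+\varepsilon-\sqrt{1+\tau})^{-1}\le2/\varepsilon$. Hence $\Delta(\Delta+\varepsilon)^{-1}$ has norm at most $3$. By (5) and Lemma 6,

$$\|\Delta^2u\|\le C\big(\|\Delta P\|+\nu\|\Delta Y\|+\sqrt I\big)\le C\big(\|\Delta P\|+\nu\|v\|+\nu\sqrt{\mathcal D}+\sqrt I\big).$$

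Lemma 7, Young's inequality and $\nu,\tau\le\varepsilon$ now give

$$\chi\|\Delta^2z\|^2\le\frac{\|\Delta P\|^2}{8\sigma}+C\sigma\chi^2\|v\|^2+C\chi\Big(w_K|v_K|^2+\varepsilon\|v\|^2+\|\Delta^2v\|^2+\mathcal D+\frac I\varepsilon\Big).$$

Also $\chi\|\Delta^2z\|^2\le C\|v\|^2$. So there are $c_2>0$ and $C_2\ge1$ such that absorption succeeds in either of two cases:

- $\varepsilon=C_2$;
- $\chi\le c_2$ and $\varepsilon\ge C_2\sigma\chi^2$.

In both cases,

$$w_K\,\nu|z_K|^2\le CI(1+1/\varepsilon)\quad\text{for every }K.\tag{9}$$

Let $\sigma_0$ be a sufficiently small constant. If $\delta>c_2/2$, take $\sigma=\sigma_0$ and $\varepsilon=C_2$. Then $1/\tau\asymp\kappa\asymp T$.

Otherwise, write $\delta_\pm=\max\{\pm\delta,0\}$ and take

$$\sigma=\sigma_0(\delta_-+\kappa^{-1/5}),\qquad\varepsilon=\sqrt\nu+2C_2\sigma\delta_+^2 .$$

Then $\chi\le c_2$. If $\delta_-\ge\kappa^{-1/5}$, we have $\chi=0$. If not, then $\sigma^3=\sigma^{5/2}\sqrt{\kappa\nu}\le(2\sigma_0)^{5/2}\sqrt\nu$, so

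$$C_2\sigma\chi^2\le2C_2\sigma\delta_+^2+2C_2C_1^2\sigma^3\le\varepsilon .$$

Thus (9) holds, and $1/\tau\asymp\nu^{-1/2}+\kappa\delta_+^2\asymp T$.

For all these choices, $\eta L=\sigma/\varepsilon\le\sqrt\kappa$, $\nu\ge c\kappa^{-6/5}$ and $\varepsilon\ge\sqrt\nu$. The claim follows from (6), (9) and $x_K=(1+a)z_K-az_{K-1}$. ■

### C.2 Proof of Theorem 2

**Proof.** A run that does not converge has $\limsup|x_k-x_\star|^{1/k}\ge1$. By Lemmas 9 and 10, we may therefore assume that $\sigma<4$ and that both (a) and (b) fail. Since $\nu\le2$, Lemma 9 gives an instance with rate at least $1-Cr$, where

$$r=\min\{\sqrt\nu,\ \nu/(\beta+\nu)\}.$$

If $\delta>0$, the failure of (b) gives $r\le C/(\kappa\delta^2)$. The failure of (a) leaves two cases. Either $\sigma<\delta_-/c_0$, and then $r\le C\sqrt{\delta_-/\kappa}$. Or $\beta+\nu>c_0\sigma^3$, and then

$$r\le C\min\{\sqrt{\sigma/\kappa},\ 1/(\kappa\sigma^2)\}\le C\kappa^{-3/5}.$$

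So $1/r$ dominates both terms of (2), up to a constant. ■

### C.3 Proof of Theorem 3

**Proof.** Take $\varepsilon=\sqrt\nu$ and $\tau=c\varepsilon$. The constant $c$, and then $\sigma$, will be small.

Work in an eigenbasis of the Hessian of $\eta R$. In a coordinate with eigenvalue $\lambda\ge0$, we have $p^{(s)}=\lambda x^{(s)}$. Up to the responses to the initial residuals, (4) and (5) give $Y=-\Psi^{-1}P$, where

$$\Psi=(\Delta+\varepsilon)(\Delta+\lambda)J+\nu,\qquad J=\frac1{(1-\Delta)H_\lambda}.$$

Regard $\Delta$ as a complex variable in the disc $|1-\Delta|^2\le1+\tau$. There $\operatorname{Re}\Delta\ge-\tau/2$ and $|H_\lambda|\asymp1$.

*Step 1: the filters are stable.* The filters from $P$ and the residuals to $x$ and $Y$ can have a pole in the disc only at a zero of $(\Delta+\varepsilon)(\Delta+\lambda)+\nu(1-\Delta)H_\lambda$. At such a zero, $\operatorname{Re}(\Delta+\varepsilon)\ge\varepsilon/2$ gives $|\Delta+\lambda|\le C\varepsilon$. Hence $\lambda\le C\varepsilon$ and $|\Delta|\le C\varepsilon$. It follows that

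$$\operatorname{Re}(\Delta+\lambda)=-\varepsilon^2\operatorname{Re}\frac{1+O(\varepsilon)}{\Delta+\varepsilon}\le-c'\varepsilon<-\tau/2,$$

which is impossible in the disc.

*Step 2: a frequency inequality.* We claim that, on the boundary circle,

$$\Phi:=\operatorname{Re}\big[(\bar\Delta+\tau)\Psi\big]+\operatorname{Re}(\Delta+\tau)\,|\Psi|^2/\sigma>0 .$$

Put $r=|\Delta|$, so that $2\operatorname{Re}\Delta=r^2-\tau$. Let $r_0$ be a small constant. If $r\ge r_0$, then $|\Psi|\ge c'$, and the second term dominates for small $\sigma$.

Let $r\le r_0$. The Taylor coefficients of $J$ at $0$ are real and uniformly controlled, with $J(0)=1$. Because $\theta=\frac12$, also $J'(0)=\frac12+O(\lambda)$. We have $\operatorname{Re}\Delta^2=-r^2+O(\tau+r^4)$ and $\operatorname{Re}\Delta^3=O(\tau+r^4)$. Therefore

$$\operatorname{Re}(\Delta J)=O\big(\tau+\min\{\lambda,1\}r^2+r^4\big).$$

Now split

$$(\bar\Delta+\tau)\Psi=\lambda(\bar\Delta+\tau)(\Delta+\varepsilon)J+(r^2+\tau\Delta)(\Delta+\varepsilon)J+\nu(\bar\Delta+\tau).$$

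The product $(\bar\Delta+\tau)(\Delta+\varepsilon)$ has real part at least $r^2$ and imaginary part at most $\varepsilon r$ in modulus. So the real parts of the three terms are at least

$$\tfrac12\lambda r^2,\qquad\tfrac12\varepsilon r^2-C(\tau r^2+\lambda r^4+r^6+\varepsilon\tau^2),\qquad\tfrac12\varepsilon^2\tau .$$

Their sum is at least $\varepsilon r^2/4-Cr^6$, which is positive unless $r\ge c'\varepsilon^{1/4}$. In that case $|\Delta+\varepsilon|,|\Delta+\lambda|\ge r/2$ and $\nu\le C\varepsilon^{3/2}r^2$, so $|\Psi|\ge c'r^2$. The second term of $\Phi$ is then at least $c'r^6/\sigma>Cr^6$. This proves the claim.

*Step 3: conclusion.* Put $Q=Y-P/\sigma$ and $\psi_n=h(Y_n)-|P_n|^2/(2\sigma)\ge0$. Smooth convexity gives $\Delta\psi\le\langle P,\Delta Q\rangle$ and $\psi\le\langle P,Q\rangle$. By (7), $(P,(\Delta+\tau)Q)\ge0$. With Step 1, this becomes

$$\big(P,(\Delta+\tau)(\Psi^{-1}+\sigma^{-1})P\big)\le C_*d_0\|P\| .$$

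The filter on the left is causal, and its symbol has real part $\Phi/|\Psi|^2>0$. Parseval's identity, applied to $P$ truncated at $K$, gives $\|P\|\le C_*d_0$ uniformly in $K$. Step 1 then gives $w_K|x_K|^2\le\|x\|^2\le C_*d_0^2$, and $\tau\asymp\kappa^{-1/2}$. ■

### C.4 Proof of Theorem 5

**Proof.** Here $\nu=\varepsilon^2$, $\sigma=\varepsilon^2\kappa$ and $\tau=c_1\varepsilon$. For small $c$ we have $\sigma\le c_1$ and $\delta+C_1\sigma\le0$. So (8) gives, along every sample path,

$$c\,w_K\varepsilon^2|z_K|^2\le-(\zeta,t)+Cd_0^2.$$

For $n\ge3$, condition on the past before $g_{n-1}$ is drawn. Then $\zeta_n$ has mean zero, and $t_n$ is a $2$-Lipschitz function of $\zeta_n$. Hence

$$|\mathbb E\langle\zeta_n,t_n\rangle|\le2\,\mathbb E|\zeta_n|^2\le2\varepsilon^4\varsigma^2/\mu^2.$$

Since $\sum_{1\le n\le K}w_n\le Cw_K/\varepsilon$, we obtain

$$\mathbb E|z_K|^2\le C\varepsilon^{-2}w_K^{-1}\,\mathbb EI+C\varepsilon\varsigma^2/\mu^2 .$$

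Conclude with (6), $\eta L=\varepsilon\kappa\le1/\varepsilon$ and $x_K=(1+a)z_K-az_{K-1}$. ■

## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 6

**Proof.** Let $\theta_s=\sum_{i<s}(\xi_i-\xi_{i+1})/S_i\in[0,1]$. By induction, $S_{s-1}\theta_s=1-\xi_s+\sum_{i<s}\xi_i\theta_i$. Put $e^{(s)}=x^{(s)}-x-\theta_sv$, so that $e^{(1)}=0$.

Fix $s\ge2$ and let $\tilde p=p^{(s)}-p$. Subtracting (3) for the first step from (3) for step $s$ gives

$$\tilde p+(S_{s-1}+\xi_s\Delta)e^{(s)}=b,\qquad b=\sum_{i<s}\xi_ie^{(i)}-\xi_s\theta_s\Delta v+O(d_0)\mathbf 1_{n=1}.\tag{10}$$

Decompose

$$e_n^{(s)}=(1-\theta_s)\big(x_n^{(s)}-x_n\big)+\theta_s\big(x_n^{(s)}-x_{n+1}\big)+\theta_s\Delta v_{n+1}.$$

By monotonicity, $\langle\tilde p_n,x_n^{(s)}-x_n\rangle\ge0$. The subgradient inequalities at $x_n^{(s)}$ and at $x_n$ give

$$\langle\tilde p_n,x_{n+1}-x_n^{(s)}\rangle\le R_{n+1}-\eta R(x_n^{(s)})-\langle p_n,x_{n+1}-x_n^{(s)}\rangle\le D_{n,n+1}.$$

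Thus $\langle\tilde p_n,e_n^{(s)}\rangle\ge-\mathcal D_{n+1}-|\tilde p_n||\Delta v_{n+1}|$.

Pair (10) with $e^{(s)}$ up to the horizon $K-1$, and write $\|\cdot\|_-$ for the corresponding norm. By (7),

$$\tfrac12\|e^{(s)}\|_-^2\le\|b\|_-\|e^{(s)}\|_-+\mathcal D+\|\tilde p\|_-\|\Delta v\| .$$

Also $\|\tilde p\|_-\le\|b\|_-+C\|e^{(s)}\|_-$ by (10). Young's inequality and induction on $s$ give $\|e^{(s)}\|_-^2\le C(\mathcal D+\|\Delta v\|^2+d_0^2)$.

Finally, $z_n=x_{n-1}+\theta v_n+a^2\Delta^2z_n$. So $e_n=e^{(q)}_{n-1}-\theta\Delta v_n-a^2\Delta^2z_n$, and the claim follows. ■

### D.2 Proof of Lemma 7

**Proof.** We have

$$\tfrac12|\Delta v_n|^2-\tfrac12|\Delta^2v_n|^2\le\langle\Delta v_{n-1},\Delta v_n\rangle=\langle\Delta u_{n-1},\Delta v_n\rangle-\langle\Delta p_{n-1},\Delta v_n\rangle .$$

The identity $\langle\Delta p_{n-1},v_n\rangle=D_{n-2,n}-D_{n-1,n}-D_{n-2,n-1}$ shows that

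$$-\langle\Delta p_{n-1},\Delta v_n\rangle\le2\mathcal D_{n-1}+\mathcal D_n.$$

Next, put $A_n=\langle\Delta u_n,v_n\rangle=\langle\Delta v_n,v_n\rangle+\mathcal D_n$. Then $\langle\Delta u_{n-1},\Delta v_n\rangle=\Delta A_n-\langle\Delta^2u_n,v_n\rangle$. By (7),

$$\sum_{n\le K}w_n\Delta A_n\le2w_K|\Delta v_K||v_K|+2\mathcal D+\tau\|\Delta v\|\|v\|\le\tfrac14\|\Delta v\|^2+C\big(w_K|v_K|^2+\mathcal D+\tau\|v\|^2\big).$$

Summing the first display with weights $w_n$ proves the lemma. ■

### D.3 Proof of Lemma 8

**Proof.** We pair (5) with $t$ and bound four terms from below. Note that $\tau\le c_1\sqrt\nu\le c_1\varepsilon$.

*The loss.* Let $W_n=h(Y_n)-\langle P_n,e_n\rangle$. Smooth convexity gives $-\frac\sigma2|e_n|^2\le W_n\le\langle P_n,z_n\rangle$, and

$$\Delta W_n\le\langle P_n,\Delta z_n\rangle-\frac{|\Delta P_n|^2}{2\sigma}-\langle\Delta P_n,e_{n-1}\rangle\le\langle P_n,\Delta z_n\rangle-\frac{|\Delta P_n|^2}{4\sigma}+\sigma|e_{n-1}|^2 .$$

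By (7),

$$(P,t)\ge\frac{\|\Delta P\|^2}{4\sigma}-2\sigma\|e\|^2 .\tag{11}$$

*Strong convexity.* By (7), $2(z,t)\ge w_K|z_K|^2+\tau\|z\|^2+\|\Delta z\|^2$. Young's inequality for $(e,t)$ then gives

$$\nu(Y,t)\ge\frac\nu2w_K|z_K|^2+\frac{\nu\tau}4\|z\|^2-\sigma\|e\|^2 .\tag{12}$$

*The regularizer.* We have $t_n=b_0x_n-b_1\sum_{j\ge1}\varrho^{j-1}x_{n-j}$, where

$$b_0=(1+\tau)(1-\varrho)\ge\tfrac12,\qquad b_1=(1-\varrho)\big(1-(1+\tau)\varrho\big)\ge\tfrac3{16}.$$

The coefficients of $t_n$ sum to $\tau$. Define the nonnegative sequences

$$R^*_n=\langle p_n,x_n\rangle-R_n,\qquad\bar R_n=(1-\varrho)\sum_{j\ge0}\varrho^jR_{n-j},\qquad B_n=b_1\sum_{j\ge1}\varrho^{j-1}D_{n,n-j}.$$

Substituting $\langle p_i,x_j\rangle=R_j+R_i^*-D_{i,j}$ gives the identity

$$\langle(\Delta+\varepsilon)p_n,t_n\rangle=\varepsilon(\Delta+\tau)\bar R_n+\tau(\Delta+\varepsilon)R_n^*+(1+\varepsilon)B_n-\varrho B_{n-1}+b_0D_{n-1,n}.$$

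By (7) and $\varepsilon\ge\tau$, the first two terms have nonnegative weighted sums. Since $\varrho(1+\tau)\le\frac58$ and $B_n\ge b_1D_{n,n-1}$,

$$\big((\Delta+\varepsilon)p,t\big)\ge c\,\mathcal D .\tag{13}$$

*The kinetic term.* Using $v=\Delta z+a\Delta^2z$ and (7), direct expansion gives

$$\langle\Delta v,\Delta z\rangle=\tfrac12\Delta\big(|v|^2+a(1-a)|\Delta^2z|^2\big)-\delta|\Delta^2z|^2+\tfrac a2|\Delta^3z|^2 .$$

Moreover, $(v,\Delta z)\ge(1-\frac\tau2)\|\Delta z\|^2\ge c\|v\|^2$, and $\langle\Delta v_n,z_n\rangle=\Delta\langle v,z\rangle_n-\langle v_{n-1},\Delta z_n\rangle$. Since $a\ge\xi_q$,

$$\begin{aligned}\big((\Delta+\varepsilon)v,t\big)\ge{}&\tfrac12w_K|v_K|^2-\delta\|\Delta^2z\|^2+c\|\Delta^2v\|^2+c\varepsilon\|v\|^2\\&-C\tau\|v\|^2-2\tau w_K|v_K||z_K|-2\varepsilon\tau\|v\|\|z\| .\end{aligned}\tag{14}$$

By (5), the left sides of (11)–(14) add up to $-(\zeta,t)$. For small $c_1$, the last line of (14) is absorbed by the positive terms of (12) and (14), because $\tau\le c_1\varepsilon$, $\tau^2\le c_1^2\nu$ and $\varepsilon\tau=c_1\nu$. Lemma 6 bounds $3\sigma\|e\|^2$ by $C\sigma(\mathcal D+\|\Delta^2z\|^2+d_0^2)$, and (13) absorbs its $\mathcal D$ term. ■

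### D.4 Proof of Lemma 9

**Proof.** Take $\eta\beta f=\frac r2|\cdot|^2$ with $r\in[\nu,\sigma]$, and $x_0=(0,0,1)$. Only the third coordinate moves, and the constraint is inactive. We have $v_1=-r/\beta$ and $v_{k+1}=(1-\beta)v_k-ry_k$ for $k\ge1$. Treating $\Delta$ as a complex variable,

$$\sum_{k\ge1}(x_k-1)(1-\Delta)^k=-\frac{r(1-\Delta)\big(\beta+(1-\beta)\Delta\big)}{\beta\,\Delta\,Z(\Delta)},$$

where $Z=\Delta\big(\beta+(1-\beta)\Delta\big)+r(1-\Delta)H_0$.

A zero $\Delta_0$ of $Z$ at which $(1-\Delta)H_0\neq0$ is not cancelled, and $\Delta_0\ne0$. It therefore forces $\limsup|x_k|^{1/k}\ge1/|1-\Delta_0|\ge1-|\Delta_0|$.

If $r=\sigma\ge4$, then $Z(1)>0>Z(2)$, because $H_0(2)\ge1$. So there is a zero in $(1,2)$, and the iterates diverge.

Now let $r=\nu$. We may assume that $\nu$ is small, since otherwise the claim is trivial. On $|\Delta|\le\frac12$, the function $(1-\Delta)H_0$ is analytic, nonzero, and bounded by some $C'$.

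If $\beta^2\ge8C'\nu$, then $Z(-4C'\nu/\beta)<0<Z(0)$, which gives a zero of modulus $O(\nu/\beta)$. Otherwise, the first term of $Z$ dominates the second on $|\Delta|=C''\sqrt\nu$ for large $C''$, and Rouché's theorem gives a zero inside this circle. ■

### D.5 Proof of Lemma 10

**Proof.** We first construct a periodic run in the unit disc of $\mathbb R^2=\mathbb C$, and then reach it from the standard initialization.

*Step 1: a criterion.* Suppose that bounded feasible sequences $x^{(s)}$, with normal vectors $p^{(s)}$ and $p^{(1)}=0$, satisfy (4). Put $v=\Delta x$ and $m_k=-v_{k+1}/\eta$. Then (3) holds. The momentum recursion also holds, provided that

$$\eta\beta\nabla f(y_k)=G_k:=-\Delta v_{k+1}-\beta v_k .$$

Let $\ell=\sigma-\nu\ge\sigma/2$, $P_k=G_k-\nu y_k$ and $Q_k=y_k-P_k/\ell$. An admissible $f$ exists if some bounded numbers $\psi_k$ satisfy

$$E_{k,j}:=\psi_j-\psi_k-\langle P_k,Q_j-Q_k\rangle\ge0\quad\text{for all }j,k.\tag{15}$$

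Indeed, $\sup_k\{\psi_k+\langle P_k,\cdot-Q_k\rangle\}$ then has subgradient $P_k$ at $Q_k$. Its Moreau envelope $h$ with parameter $1/\ell$ is convex and $\ell$-smooth, with $\nabla h(y_k)=P_k$. Take $f=(h+\frac\nu2|\cdot|^2)/(\eta\beta)$.

*Step 2: the orbit.* For a small constant $\alpha>0$, let $\varphi(t)=t-\alpha\sin t$ and $\Gamma=e^{i\varphi}$. Let $b\ge0$ be smooth, $2\pi$-periodic, not identically zero, and zero on $[-\pi,0]$. For $\omega=2\pi/N$ with $N$ large, set

$$y_k=\Gamma(k\omega),\qquad p_k^{(q)}=\omega^2b(k\omega)\,y_k,\qquad p^{(s)}=0\quad(s<q).$$

Then $p_k^{(q)}$ is normal to the disc at $y_k$. Define $x^{(q-1)},\dots,x^{(1)}$ as the periodic solutions of (4):

$$x^{(s)}=A_sx^{(s+1)}+(S_s+\xi_s\Delta)^{-1}p^{(s+1)},\qquad A_s=\frac{\xi_{s+1}}{\xi_s}+\Big(1-\frac{\xi_{s+1}}{\xi_s}\Big)\frac{S_s}{S_s+\xi_s\Delta}.\tag{16}$$

Each $A_s$ averages present and past values with geometrically decaying probability weights, the first two of which are at least $c$. Since $|y_j|\le1$ and $|\Delta y_k|>\omega/2$, the variance identity gives

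$$|(A_{q-1}y)_k|^2\le1-c^2|\Delta y_k|^2\le1-c'\omega^2 .$$

The other term in (16) has modulus at most $\omega^2\max b$. Fix $b$ small enough that $|x_k^{(q-1)}|<1$. The remaining $x^{(s)}$ are averages of these points, so they also lie in the open disc.

Let $c_3$ be small. Choose $N$ so that

- in case (a), $c_3\sigma/2\le\omega\le c_3\sigma$;
- in case (b), $c_3\sigma\delta/2\le\omega^2\le c_3\sigma\delta$.

We fix $\alpha$, $b$, $c_3$ and $c_0$ in this order. Then

$$\iota:=\omega+\omega^2/\sigma+(\beta+\nu)/\omega^2$$

can be made as small as we wish.

Each filter in (16) maps the samples of a smooth periodic function to the samples of another. The new function equals the old one times the total weight of the filter, up to $O(\omega)$ in every $C^j$ norm. Hence $P_k=\omega^2\mathsf P(k\omega)$ and $Q_k=\mathsf Q(k\omega)$, where

$$\|\mathsf P-e^{it}\|_{C^1}+\|\mathsf Q-e^{it}\|_{C^1}=O(\alpha+\iota).\tag{17}$$

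*Step 3: the gain per step.* Let $\operatorname{av}$ denote the average over one period, and put

$$\Lambda=\operatorname{av}\langle P,\Delta Q\rangle=\operatorname{av}\langle-\Delta v_{k+1},\Delta y_k\rangle+O\big((\beta+\nu)\omega^2\big)-\frac{\operatorname{av}|\Delta P|^2}{2\ell}.$$

By (17), the last term is $O(\omega^6/\sigma)$. Write $x=H_0^{-1}y+Jp^{(q)}$, where the filter $J$ has total weight $1/S_{q-1}$.

On each Fourier mode, $\operatorname{Re}\Delta=|\Delta|^2/2$, and the map $x\mapsto-\Delta v_{k+1}$ has symbol $|\Delta|^2$. Since $H_0^{-1}=1-\theta\Delta+\cdots$ has real coefficients,

$$\operatorname{Re}(H_0^{-1}\bar\Delta)=\delta|\Delta|^2+O(|\Delta|^4).$$

By Parseval's identity, the part $H_0^{-1}y$ contributes $\delta\operatorname{av}|\Delta^2y|^2+O(\omega^6)$ to $\Lambda$.

Up to $O(\omega^6)$, the part $Jp^{(q)}$ contributes

$$-\frac{\omega^5}{2\pi S_{q-1}}\int_0^{2\pi}\langle(b\Gamma)'',\Gamma'\rangle\,dt=\frac{3\omega^5}{2\pi S_{q-1}}\int_0^{2\pi}b\,\varphi'\varphi''\,dt=:c_4\omega^5 .$$

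Here we integrated by parts twice and used $\langle\Gamma,\Gamma'''\rangle=-3\varphi'\varphi''$. We have $c_4>0$, because $\varphi'>0$ and $\varphi''=\alpha\sin t>0$ wherever $b>0$. Altogether,

$$\Lambda=\delta\omega^4\big(1+O(\alpha+\omega)\big)+c_4\omega^5+O\big(\omega^6/\sigma+(\beta+\nu)\omega^2\big).$$

In case (a), $c_4\omega^5$ dominates every term that can be negative. In case (b), $\delta\omega^4$ does. So in both cases

$$0<\Lambda\le\big(\tfrac12+O(\alpha+\iota)\big)\omega^4 .\tag{18}$$

*Step 4: interpolation.* Define an $N$-periodic $\psi$ by $\Delta\psi_k=\langle P_k,\Delta Q_k\rangle-\Lambda$. For $1\le n\le N/2$,

$$E_{k,k+n}=\sum_{j=k+1}^{k+n}\langle P_j-P_k,\Delta Q_j\rangle-n\Lambda,\qquad E_{k,k-n}=\sum_{j=k-n+1}^{k}\langle P_k-P_j,\Delta Q_j\rangle+n\Lambda .$$

In particular, $E_{k,k-1}=\Lambda>0$. By (17), the two sums equal

$$\omega^2\big[(1-\cos n\omega)\pm n(1-\cos\omega)\big]+O\big((\alpha+\iota)n^2\omega^4\big),$$

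with the plus sign for the first sum.

Since $1-\cos n\omega\ge2n^2\omega^2/\pi^2$, (18) gives $E_{k,k+n}\ge(2/\pi^2-O(\alpha+\iota))n^2\omega^4>0$. With the minus sign, the bracket equals $2\cos\omega(1-\cos\omega)$ for $n=2$, and is at least $(2/\pi^2-1/6)n^2\omega^2$ for $n\ge3$. So $E_{k,k-n}>0$ as well.

Thus (15) holds strictly whenever $j\not\equiv k \pmod N$, and the orbit is a nonconstant cycle.

*Step 5: the standard initialization.* Multiply $y_k$ by a factor slightly below $1$ for $k\in\{-q+1,\dots,-1\}+N\mathbb Z$, where $p^{(q)}_k=0$. Recompute (16) and keep $\psi$. The finitely many strict inequalities above persist. So we have a cycle in which $q-1$ consecutive queries are interior.

Now replace $y_k$ and $p_k^{(q)}$ by zero for $k\le-K$, and solve (16) causally from the zero state. The feasibility estimate of Step 2 still applies. In each real coordinate, the cascade (16) is a stable linear system with $q-1$ states. Its state on entering time $-q+1$ therefore tends to the periodic state as $K\to\infty$.

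The transfer function $H_0^{-1}$ has no cancellations, because

$$S_s/\xi_s<S_s/\xi_{s+1}<S_{s+1}/\xi_{s+1}.$$

So the system is minimal, and hence controllable from $y$ in $q-1$ steps. An $o(1)$ change of $y_{-q+1},\dots,y_{-1}$ then places the state exactly on the cycle. For large $K$, all the affected points stay in the open disc. We obtain planar sequences that start at time $-K-1$ with $x^{(s)}=m=G=0$, and that follow the cycle after finitely many steps. Relabel the starting time as $0$, and put $\psi_k=0$ at the transient indices.

Pairs involving a transient index may violate (15). We repair them with the free third coordinate. (Pasechnyuk-Vilensky and Takáč, 2026, also use one extra dimension to start from rest.) Let $\hat y_k$ be the queries in the scalar run of Lemma 9, with $r\in(\nu,\sigma)$. Each $\hat y_k$ is a polynomial in $r$ of degree exactly $k$. So we can choose $r$ such that these numbers are distinct and nonzero.

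If $\hat y_k\not\to0$, that quadratic already proves the lemma. Otherwise, $\inf_{j\ne k}|\hat y_j-\hat y_k|>0$ for each transient $k$. Append $M$ times this run as the third coordinate. Add to $\psi_k$ half the product of the third coordinates of $P_k$ and $Q_k$. This increases $E_{k,j}$ by

$$\frac{(r-\nu)(\sigma-r)}{2\ell}\,M^2(\hat y_j-\hat y_k)^2 .$$

The planar data are bounded, so (15) holds for all pairs once $M$ is large. By Step 1, there is an admissible $f$ on which Algorithm 1, started from $(0,0,M)$, produces this run. Its first two coordinates are eventually periodic and nonconstant. ■
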